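# Graph Neural Networks and Arithmetic Circuits on the Same Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barlag et al. relate graph neural networks (GNNs) to constant-depth arithmetic circuits over the reals, but their network simulates a circuit on a graph that encodes this circuit. We ask whether the correspondence survives when network and circuit receive the same labeled graph. The answer depends on the gates. With max gates, GNNs of polynomial size and constant depth compute exactly the local functions of constant-depth circuits. With smooth activation functions, the correspondence fails by an exponential margin. We give a function that is determined by four rounds of color refinement and has polynomial-size, constant-depth circuits using only $+$ and $\times$, while every smooth message-passing network computing it has size $2^{\Omega(\sqrt n)}$. The same bound holds for smooth graph transformers and higher-order networks of every constant order and depth. Under a hardness hypothesis for cliques, unbounded depth does not bring them down to size $2^{o(\sqrt n)}$ either.

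## 1 Introduction

Two limits on graph neural networks are well understood. A GNN cannot distinguish nodes that color refinement does not distinguish (Morris et al., 2019; Xu et al., 2019). It also cannot compute more than the circuit obtained by rolling out its layers (Grohe, 2023). On discrete inputs, these are essentially the only limits (Rosenbluth and Grohe, 2025; Bhattacharyya, 2026).

Barlag, Holzapfel, Strieker, Virtema and Vollmer (2024) proposed to study GNNs as devices that compute real functions exactly. In their *C-GNNs*, each node applies an arithmetic circuit that is symmetric in the neighbors. They show that constant-depth arithmetic circuits simulate C-GNNs. For the converse, they run a C-GNN on the underlying graph of the circuit, with the gate numbers as labels. Both simulations work for all common activation functions.

**Our motivation.** A GNN does not get to choose its input graph. To know which functions on labeled graphs it can compute, we need a converse in which network and circuit have the same input. Such a converse can only concern *local* functions, those determined by a bounded number of rounds of color refinement. So we ask:

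> If a local function has small constant-depth arithmetic circuits, does it have a small GNN?

**Main Results.** We answer this question for max gates and for all smooth activation functions.

*With max gates the answer is yes* (Theorem 3.4). A function is computed by C-GNNs of polynomial size and constant depth if and only if it is local and is computed by circuits of polynomial size and constant depth. ReLU can replace max at the price of logarithmic depth inside the nodes.

*With smooth gates the answer is no*, even if we give up message passing (Theorems 3.11 and 3.14). There is a local function $F$ with polynomial-size, constant-depth $\{+,\times\}$-circuits such that the following holds on graphs with at most $n$ nodes.

1. A smooth message-passing network for $F$ with $L$ layers and dimension $D$ has $LD\ge 2^{\Omega(\sqrt n)}$, even with global readout.
2. A smooth network for $F$ of any constant order and any constant number of layers has dimension $2^{\Omega(\sqrt n)}$.
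3. Unless all $q$-clique polynomials have circuits of one fixed polynomial size, no smooth networks of constant order compute $F$ with $LD=2^{o(\sqrt n)}$.

We add three comments.

- The lower bounds allow arbitrary smooth functions in every layer, regardless of their cost. This includes sigmoid, tanh, softplus, GELU, softmax attention, and the plain arithmetic circuits of Barlag et al.
- By the first result, four message-passing layers of polynomial size with ReLU and multiplication compute $F$. On this function they are exponentially smaller than constant-depth smooth networks from any level of the Weisfeiler–Leman hierarchy.
- All results concern exact computation. We claim no lower bound for approximation.

**Organization.** Section 2 fixes notation. Section 3.1 defines the networks and Section 3.2 gives the characterization with max gates. Sections 3.3 and 3.4 contain the lower bounds. Section 4 lists open questions. Statements marked with † are proved in full in the appendix.

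**Related Work.** The simulations of Barlag et al. (2024) have been extended to recurrent networks (Barlag et al., 2026), again up to an encoding of the input. Rosenbluth and Grohe (2025) and Bhattacharyya (2026) work on the same graph, but with discrete labels and without a constant bound on depth. Like them, we reconstruct an equivalent graph and run the given circuit on it. Over the reals, the difficulty is that canonical forms cannot be chosen continuously (Dym et al., 2024). We get around this by taking a median over sorted projections. Such projections go back to Almgren (see De Lellis and Spadaro, 2011) and were brought to graph learning by Balan et al. (2022).

For *distinguishing* inputs, analytic activation functions need very small dimension (Amir et al., 2023; Bravo et al., 2024). Our results show that *computing* with them is different. The two usual lower bound methods do not apply here. Communication arguments (Loukas, 2020) stop at the size of the input. Lower bounds for symmetric circuits (Dawar and Wilsenach, 2020; Dawar et al., 2026) use indistinguishable graphs with different function values, which a local function does not have.

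The closest lower bound is due to Zweig and Bruna (2022). They show that DeepSets with analytic activations need exponential width to approximate a certain function of high-dimensional complex vectors. Their proof is a rank argument on multisymmetric power sums. It treats a single sum aggregation, and their function is easy for networks of order two. Our first bound combines the principle behind their argument with the method of Abelson (1980), and covers any number of layers and all smooth aggregations. Our other two bounds need a different argument, which turns a network into a circuit for an exponentially larger algebraic problem. The signs in the definition of $F$ are inspired by Cai et al. (1992).

## 2 Preliminaries

Graphs are finite, simple and undirected. A *labeled graph* is a triple $\mathfrak G=(V,E,x)$ with $x\in\mathbb R^V$. We write $N(v)$ for the neighborhood of $v$, $[n]$ for $\{1,\dots,n\}$, and $\{\!\{\cdot\}\!\}$ for multisets. A *node function* $f$ assigns a real number $f(\mathfrak G,v)$ to every node of every labeled graph.

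**Definition 2.1.** The *unraveling* $U_r(\mathfrak G,v)$ is the rooted tree of all walks $v=v_0,\dots,v_j$ with $j\le r$ and $v_{i+1}\neq v_{i-1}$ for all $i$. The parent of a walk is obtained by removing its last node, and its label is $x_{v_j}$. A node function is *$r$-local* if its value depends only on the isomorphism type of this labeled tree. It is *local* if it is $r$-local for some $r$.

It is standard that $r$-locality is the same as invariance under $r$ rounds of color refinement, and that $r$ layers of message passing compute $r$-local functions.

**Definition 2.2.** Let $\mathcal A$ be a set of activation functions $\mathbb R\to\mathbb R$. An *arithmetic circuit* has input gates, real constants, gates $+$ and $\times$ of unbounded fan-in, and unary gates from $\mathcal A$. A node function $f$ is in $\mathrm{FAC}^j_{\mathbb R}[\mathcal A]$ if circuits of size $n^{O(1)}$ and depth $O(\log^j n)$ map the adjacency matrix and the labels of every $n$-node graph to $(f(\mathfrak G,v))_{v\in V}$. We write $\mathrm{FAC}^j_{\mathbb R}[\mathcal A,\max]$ if max gates of unbounded fan-in are also allowed, and we omit $\mathcal A$ when it is empty.

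A threshold function of $k$ bits is a polynomial of degree at most $k$ in their sum. Arithmetic circuits therefore simulate Boolean threshold circuits on the adjacency matrix, with polynomial overhead in size and a constant factor in depth.

For the lower bounds we also use $\{+,\times\}$-circuits with complex constants. The *product-depth* of such a circuit is the largest number of product gates on a path. Let $\mathrm{IMM}_{w,d}$ be the $(1,1)$ entry of a product of $d$ matrices of size $w\times w$ whose entries are distinct variables. We need the following consequence of the lower bound $w^{d^{\exp(-O(\Delta))}}$ for product-depth $\Delta$ and $d=o(\log w)$.

**Theorem 2.3** (Limaye, Srinivasan and Tavenas, 2021). *For all $\Delta,C\in\mathbb N$ there is $d\ge2$ such that, for all sufficiently large $w$, no circuit over $\mathbb C$ of product-depth $\Delta$ and size at most $w^C$ computes $\mathrm{IMM}_{w,d}$.*

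The *clique polynomial* is $\mathrm{Cl}_{q,p}=\sum_{u_1,\dots,u_q\in[p]}\prod_{i<j}Y_{u_i,u_j}$. The *clique hypothesis* says that there is no constant $C$ such that, for every $q$, this polynomial has circuits over $\mathbb C$ of size $O(p^C)$. It is an algebraic analogue of $\mathrm{FPT}\ne\mathrm W[1]$ (cf. Bläser and Engels, 2019). We use it only in Theorem 3.14(b).

## 3 Networks and Circuits with a Common Input

### 3.1 Models of Computation

Following Barlag et al., a function of several vectors is *tail-symmetric* if it is invariant under all permutations of its arguments that fix the first one.

**Definition 3.1.** A *C-GNN* with $L$ layers and dimension $D$ starts with $h^{(0)}(v)=(x_v,0,\dots,0)\in\mathbb R^D$ and computes
$$h^{(i)}(v)=\Phi_{i,\deg v}\big(h^{(i-1)}(v),\{\!\{h^{(i-1)}(u)\mid u\in N(v)\}\!\}\big).$$
Each $\Phi_{i,d}$ is given by a circuit and is tail-symmetric on all real inputs. The output at $v$ is the first coordinate of $h^{(L)}(v)$.

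Let $\mathfrak F$ be a class from Definition 2.2. A *polynomial $t\mathfrak F$-GNN* is a sequence $(\mathcal N_n)$ of C-GNNs with a common number of layers. Here $\mathcal N_n$ has dimension $n^{O(1)}$, and its circuits for degrees $d<n$ obey the restrictions of $\mathfrak F$ on gates, size and depth, measured in $n$. The sequence *computes* $f$ if each $\mathcal N_n$ computes $f$ on all graphs with at most $n$ nodes.

The networks of Barlag et al. are those in which nothing depends on $n$. Our lower bounds hold for a much larger class, similar to the tensor language of Geerts and Reutter (2022). For a tuple $\bar v=(v_1,\dots,v_c)$, let $\bar v[u]=(v_1,\dots,v_{c-1},u)$.

**Definition 3.2.** A *smooth network* of order $c$, dimension $D$ and $L\ge1$ layers computes states $h^{(i)}(\bar v)\in\mathbb R^D$ for all $\bar v\in V^c$. The initial state is a function of $x_{v_1},\dots,x_{v_c}$, and this function may depend on the isomorphism type of $(V,E,\bar v)$. Each layer has one of three forms:
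$$\begin{aligned}
\text{(C)}\quad h^{(i)}(\bar v)&=\Phi_i\Big(\big(h^{(i-1)}(v_{\pi(1)},\dots,v_{\pi(c)})\big)_{\pi\colon[c]\to[c]}\Big),\\
\text{(S)}\quad h^{(i)}(\bar v)&=\Phi_i\Big(h^{(i-1)}(\bar v),\ \textstyle\sum_{u\in V}h^{(i-1)}(\bar v[u])\Big),\\
\text{(N)}\quad h^{(i)}(\bar v)&=\Phi_{i,\deg v_c}\Big(h^{(i-1)}(\bar v),\ \{\!\{h^{(i-1)}(\bar v[u])\mid u\in N(v_c)\}\!\}\Big).
\end{aligned}$$
All these functions are $C^\infty$ on open sets containing the arguments that occur, and those in (N) are tail-symmetric. The output at $v$ is the first coordinate of $h^{(L)}(v,\dots,v)$.

**Remark 3.3.** Suppose that all activation functions are smooth. Then C-GNNs have order 1, also with a global sum readout. Graph transformers with softmax attention have order 2. Higher-order GNNs and invariant graph networks on $k$-tuples have order $O(k)$. The initial states may include distances and other equivariant structural encodings. Node identifiers and random initialization are not covered.

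### 3.2 Simulating arithmetic circuits with C-GNNs that use max gates

**Theorem 3.4†.** *Let $\mathcal A$ be any set of activation functions and let $\mathfrak F=\mathrm{FAC}^0_{\mathbb R}[\mathcal A,\max]$. A node function is computed by a polynomial $t\mathfrak F$-GNN if and only if it is local and belongs to $\mathfrak F$. If $\mathrm{ReLU}\in\mathcal A$, the same holds for $\mathfrak F=\mathrm{FAC}^j_{\mathbb R}[\mathcal A]$ and every $j\ge1$.*

*Proof idea.* Each node builds an ordered copy of its unraveling and runs the circuit on it. To order a multiset of vectors, we sort their projections onto one direction and onto small perturbations of it. If all these orders agree, then differences of the sorted lists return the vectors exactly. Every direction fails on some inputs, but on each input most directions from a fixed polynomial-size list succeed. The node tries all of them and returns the median of the results. ∎

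### 3.3 A local function that is hard for smooth networks

For $q\ge2$, let $H_q$ be the graph on $\mathbb Z_q^2\times[3]$ that is the union of the following *inner* and *outer triangles*, for $z\in\mathbb Z_q^2$:
$$\{(z,1),(z,2),(z,3)\},\qquad\{(z,1),\ (z+(1,0),2),\ (z+(0,1),3)\}.$$
We call its nodes *blocks* and its edges *links*, and we number the blocks $1,\dots,t$, where $t=3q^2$. These triangles have no links in common, and every block lies in exactly two of them. Let $\Lambda(e)$ be the set of the four links at block $e$.

**Definition 3.5.** For $m\ge1$, the rooted tree $T_{q,m}$ of depth 4 is built as follows.

- The root $o$ has children $p_1,\dots,p_t$.
- The node $p_e$ has $e$ children that are leaves, and two further children $p_e^+$ and $p_e^-$.
- Each of $p_e^+$ and $p_e^-$ has $2m$ children, the *clusters* of block $e$. The sign $\mathrm{sg}(X)=\pm1$ of a cluster $X$ is that of its parent.
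- Each cluster has $8m$ leaves as children.

We identify a cluster with its set of leaves and put $\mathrm{Res}(X,X')=\prod_{u\in X,\,u'\in X'}(x_u-x_{u'})$. Define
$$P_{q,m}(x)=\prod_{\{e<e'<e''\}}\ \sum_{X,X',X''}\mathrm{sg}(X)\,\mathrm{sg}(X')\,\mathrm{sg}(X'')\ \mathrm{Res}(X,X')\,\mathrm{Res}(X,X'')\,\mathrm{Res}(X',X'').$$
The product ranges over the inner and outer triangles, and $X,X',X''$ range over the clusters of $e,e',e''$ respectively.

For fixed $q$, the tree has $\Theta(m^2)$ nodes. Every automorphism of the rooted tree fixes each $p_e$, because these nodes have distinct degrees. Exchanging the subtrees at $p_e^+$ and $p_e^-$ changes the sign of exactly two factors. Hence $P_{q,m}$ is invariant under all automorphisms, and the following function is well defined.

**Definition 3.6.** If $U_4(\mathfrak G,v)$ is isomorphic, as an unlabeled rooted tree, to some $T_{q,m}$, then $F(\mathfrak G,v)$ is the value of $P_{q,m}$ on its labels. Otherwise $F(\mathfrak G,v)=0$.

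**Lemma 3.7.** *The function $F$ is 4-local and belongs to $\mathrm{FAC}^0_{\mathbb R}$.*

*Proof.* Locality holds by definition. A constant-depth threshold circuit can list the walks in $U_4(\mathfrak G,v)$ and count the children of each. For all $q,m\le n$, it can thus test whether the tree is isomorphic to $T_{q,m}$. It can also fix an isomorphism, by identifying the $p_e$ through their degrees and ordering interchangeable siblings by their last nodes.

For each leaf $\lambda$ of $T_{q,m}$ and each node $u$, this gives a bit $b_{\lambda,u}$ saying that the walk matched with $\lambda$ ends in $u$. The label of $\lambda$ is $\sum_u b_{\lambda,u}x_u$. We evaluate the formula for $P_{q,m}$ on these labels, multiply by the result of the test, and sum over $q$ and $m$. ∎

We now study networks near one highly symmetric labeling of $T_{q,m}$. Put $M=4m$ and $\zeta=\exp(2\pi\sqrt{-1}/M)$. Number the clusters of block $e$ by $j\in\mathbb Z_M$ so that cluster $j$ has sign $(-1)^j$. Name its leaves $(e,j,\ell,i)$, where $\ell\in\Lambda(e)$ and $i\in[2m]$.

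Let $\gamma_e$ be the automorphism that exchanges $p_e^+$ and $p_e^-$, replaces $j$ by $j+1$ in the clusters of block $e$ and their leaves, and fixes all other nodes. Choose pairwise distinct reals $\beta_{\ell,i}$. The labeling $x^0$ gives the leaf $(e,j,\ell,i)$ the label $\beta_{\ell,i}$ and all other nodes the label $0$. Then $x^0\circ\gamma_e=x^0$.

Let $W$ be the set of $m$-element subsets of $[2m]$ and let $w=|W|$, so that $2^m\le w\le4^m$. Put $\Omega_e=W^{\Lambda(e)}$. For $a_e\in\Omega_e$, define a vector $\xi_e(a_e)\in\mathbb C^V$. Its entry at $(e,j,\ell,i)$ is $\zeta^j$ in the following two cases:

- $e$ is the smaller end of $\ell$ and $i\in a_e(\ell)$;
- $e$ is the larger end of $\ell$ and $i\notin a_e(\ell)$.

All other entries are zero. Thus $\xi_e(a_e)\circ\gamma_e=\zeta\,\xi_e(a_e)$.

**Definition 3.8.** Let $g$ be smooth near $x^0$. In the Taylor series of $g$ at $x^0$, substitute $x-x^0=\sum_e\tau_e\xi_e(a_e)$ and reduce modulo $\tau_1^{M+1},\dots,\tau_t^{M+1}$. The result is
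$$\hat g=\sum_{\nu\in\{0,\dots,M\}^t}g_\nu(a_1,\dots,a_t)\,\tau^\nu,$$
where $g_\nu$ depends only on those $a_e$ with $\nu_e>0$. Let $\mathcal R$ be the $\mathbb C$-algebra of all expressions with this property.

A block $e$ is *open* in $\nu$ if $0<\nu_e<M$, and *full* if $\nu_e=M$. For $Z\subseteq[t]$, let $\mathcal R_Z$ be the subalgebra of elements in whose nonzero terms only blocks from $Z$ are open.

The substitution is formal, so no network is evaluated on complex inputs. Elements of $\mathcal R$ without constant term are nilpotent. By the chain rule, $\widehat{\Phi(g_1,\dots,g_k)}$ is therefore obtained by inserting the $\hat g_i$ into a Taylor polynomial of $\Phi$ at $(g_1(x^0),\dots,g_k(x^0))$ of sufficiently high degree.

**Lemma 3.9.** *If $g(x\circ\gamma_e)=g(x)$ near $x^0$ for all $e\notin Z$, then $\hat g\in\mathcal R_Z$.*

*Proof.* Composing with $\gamma_e$ replaces $\tau_e$ by $\zeta\tau_e$. So $g_\nu=\zeta^{\nu_e}g_\nu$, and $g_\nu=0$ if $e$ is open in $\nu$. ∎

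Let $\mathrm{Eq}(a)$ be $1$ if $a_e(\ell)=a_{e'}(\ell)$ for every link $\ell=\{e,e'\}$, and $0$ otherwise.

**Lemma 3.10†.** *There is a constant $\kappa\ne0$ such that $\hat P_{q,m}=\kappa\,\mathrm{Eq}(a)\,\tau_1^M\cdots\tau_t^M$.*

Thus a single Taylor coefficient on a tree with $O(m^2)$ nodes contains equality tests between exponentially many values.

**Theorem 3.11†.** *If a smooth network of order 1, dimension $D$ and $L$ layers computes $F$ on all graphs with at most $n$ nodes, then $LD\ge2^{\Omega(\sqrt n)}$.*

*Proof idea.* Everything that leaves the subtree at $p_1$ is invariant under $\gamma_1$. By Lemma 3.9, it depends on $a_1$ only through the coefficient of $\tau_1^M$. Since $\tau_1^{2M}=0$, the rest of the network can combine these coefficients only linearly. They span a space of dimension $(LD)^{O(1)}$, whereas $\mathrm{Eq}$ requires dimension $w^4$. ∎

**Remark 3.12.** Barlag et al. ask whether tail-symmetry can be dropped by passing to the port-numbered networks of Sato et al. (2019). With consistent port numbers, a node can assemble an ordered copy of its unraveling by concatenating messages. Every local function in $\mathrm{FAC}^0_{\mathbb R}[\mathcal A]$ then has a network of polynomial size. By Theorem 3.11, tail-symmetry is therefore an exponential restriction for smooth $\mathcal A$, even for functions that do not depend on the ports.

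### 3.4 Simulating smooth networks with arithmetic circuits

A network of higher order can look into several blocks at once, so the last argument no longer applies. Instead we turn the network into a circuit for
$$\mathrm{TN}_{q,w}=\sum_{a}\mathrm{Eq}(a)\prod_{e=1}^t y_{e,a_e}.$$
This is the generic tensor network on $H_q$ with $w$ values per link. The point of the next lemma is that the exponent of $w$ does not depend on $q$.

**Lemma 3.13†.**

*(a) For all $c$ and $q$ there is a constant $C$ with the following property. Suppose a smooth network of order $c$, dimension $D$ and $L$ layers computes $P_{q,m}$ at the root of $T_{q,m}$. Then $\mathrm{TN}_{q,w}$ has a circuit over $\mathbb C$ of product-depth at most $L+2$ and size at most $L(2mD)^C\,w^{4c+4}$.*

*(b) The polynomials $\mathrm{IMM}_{w,q}$ and, for $p^2\le w$, $\mathrm{Cl}_{q,p}$ arise from $\mathrm{TN}_{q,w}$ by substituting variables and constants for its variables.*

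**Theorem 3.14.** *Consider smooth networks that compute $F$ on all graphs with at most $n$ nodes.*

*(a) For all $c$ and $L$ there is $\varepsilon>0$ such that, for all large $n$, every such network of order $c$ with $L$ layers has dimension at least $2^{\varepsilon\sqrt n}$.*

*(b) Under the clique hypothesis, there is no sequence of such networks with constant order and $LD=2^{o(\sqrt n)}$.*

*Proof.* (a) Let $q$ be the number $d$ that Theorem 2.3 provides for product-depth $L+2$ and exponent $4c+5$. Let $m$ be maximal such that $T_{q,m}$ has at most $n$ nodes. Then $m=\Theta(\sqrt n)$. By Lemma 3.13 and Theorem 2.3, for large $n$,
$$L(2mD)^C\,w^{4c+4}>w^{4c+5}.$$
Hence $L(2mD)^C>2^m$, which gives the claim.

(b) Suppose there is such a sequence of order $c$. Fix any $q$ and apply Lemma 3.13(a) to the network for $n=|T_{q,m}|=\Theta(m^2)$. For large $m$ we have $L(2mD)^C\le 2^m\le w$, so $\mathrm{TN}_{q,w}$ has circuits of size $w^{4c+5}$. Given $p$, take $m=\lceil2\log_2p\rceil$, so that $p^2\le w\le4p^4$. By Lemma 3.13(b), $\mathrm{Cl}_{q,p}$ has circuits of size $O(p^{16c+20})$. This exponent does not depend on $q$, contrary to the hypothesis. ∎

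## 4 Conclusion

On a common input graph, the correspondence between GNNs and constant-depth arithmetic circuits holds with max gates and fails for every set of smooth activation functions. Besides locality and circuit complexity, smooth networks face a third limit, which comes from their behavior near symmetric inputs. Each of our lower bounds uses only one tree and an arbitrarily small neighborhood of one labeling.

Several questions remain. Can the hypothesis in Theorem 3.14(b) be removed? Does Theorem 3.4 hold at constant depth with ReLU in place of max? What happens for activation functions such as ELU, which are differentiable but not smooth? Finally, it would be useful to know how fast the weights of a small smooth network must grow as it approximates $F$ more closely.

## A Appendix

### A.1 Proofs of Section 3.2

We first note that two operations have circuits of polynomial size and constant depth with max gates.

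*Sorting.* The sum of the $k$ largest among $y_1,\dots,y_n$ equals
$$\min_j\Big(ky_j+\sum_i\max(y_i-y_j,0)\Big)$$
(Ogryczak and Tamir, 2003). Indeed, every term of the minimum is at least that sum, with equality when $y_j$ is the $k$th largest number. Differences of consecutive sums give the sorted list.

*Deletion.* Suppose $y$ occurs in the list $l_1\le\dots\le l_n$. After one copy of $y$ is removed, the $k$th entry is $l_k+l_{k+1}-\max(l_k,\min(y,l_{k+1}))$.

Now fix $K,S\in\mathbb N$ with $S\ge K$, and $\delta>0$. For $s\in[S]$, let $\alpha_0=(1,s,\dots,s^{K-1})$. For $i\in[K]$, let $\alpha_i$ be $\alpha_0$ with $\delta$ added to coordinate $i$.

The *sketch* $\mathrm{Sk}_s(Q)$ of a multiset $Q$ of vectors in $\mathbb R^K$ consists of $K+1$ sorted lists $l^0,\dots,l^K$, where $l^i$ lists the numbers $\langle\alpha_i,z\rangle$ for $z\in Q$. The linear map $\mathrm{Dec}$ sends a sketch to the sequence of vectors whose $k$th member has coordinates $(l^i_k-l^0_k)/\delta$, $i\in[K]$. Call $s$ *good for $Q$* if, for every submultiset $Q'$ of $Q$, the sequence $\mathrm{Dec}(\mathrm{Sk}_s(Q'))$ lists the elements of $Q'$.

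**Lemma A.1.** *There is $\delta>0$, depending only on $K$ and $S$, such that for every multiset $Q$ of $n$ vectors, all but at most $n^2K$ values $s\in[S]$ are good for $Q$.*

*Proof.* Choose $\delta$ so that $\delta\|B^{-1}\|_\infty<1$ for every $K\times K$ Vandermonde matrix $B$ on distinct points of $[S]$. Let $y\ne0$. Then fewer than $K$ values of $s$ satisfy $|\langle\alpha_0,y\rangle|\le\delta\|y\|_\infty$. Otherwise some such $B$ would give
$$\|y\|_\infty\le\|B^{-1}\|_\infty\|By\|_\infty<\|y\|_\infty.$$
So for all but $n^2K$ values of $s$, any two distinct vectors $z,z'\in Q$ satisfy $|\langle\alpha_0,z-z'\rangle|>\delta\|z-z'\|_\infty$. For these $s$, the numbers $\langle\alpha_i,z-z'\rangle$ have the same nonzero sign for all $i$. All lists in the sketch of $Q'$ therefore come from the same ordering $z_1,z_2,\dots$ of $Q'$. Hence $l^i_k-l^0_k$ is $\delta$ times coordinate $i$ of $z_k$. ∎

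**Proof of Theorem 3.4.** Suppose a polynomial $t\mathfrak F$-GNN with $L$ layers computes $f$. Any two graphs are handled by a common $\mathcal N_n$, so $f$ is $L$-local. To obtain a circuit, we roll out the network as Barlag et al. do. A threshold circuit computes the bits "$\deg v=d$" and "$u$ is the $k$th neighbor of $v$". Multiplying by these bits and summing, we route the states to copies of all $\Phi_{i,d}$ and select the correct result. Thus $f\in\mathfrak F$.

Conversely, let $f\in\mathrm{FAC}^0_{\mathbb R}[\mathcal A,\max]$ be $r$-local, where $r\ge1$, and let $n\ge2$.

*Codes.* Consider labeled rooted trees of depth at most $j$ with at most $n-1$ children per node. We define their *$j$-codes*. Let $x$ be the label of the root. The $0$-code is $(1,x)$. For $j\ge1$, a $j$-code is a vector $(1,x,z_1,\dots,z_{n-1})$, where the $z_i$ are $(j-1)$-codes of the subtrees at the children together with zero vectors, in any order. The length of a $j$-code is $K_j=O(n^j)$. Put $S=3rn^3K_r$, and choose $\delta$ so that Lemma A.1 holds for $K_0,\dots,K_{r-1}$.

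*Messages.* Fix a *seed* $(s_1,\dots,s_r)\in[S]^r$. For adjacent nodes $u$ and $v$, put $z_0(u\to v)=(1,x_u)$. For $1\le j\le r$, let $Q_j(v)$ be the multiset of the vectors $z_{j-1}(u\to v)$, $u\in N(v)$, padded with zero vectors to $n$ elements. Define
$$z_j(u\to v)=\Big(1,\ x_u,\ \mathrm{Dec}\,\mathrm{Sk}_{s_j}\big(Q_j(u)-z_{j-1}(v\to u)\big)\Big),$$
where the minus sign removes one copy of an element. Since $\deg v<n$, we can also define
$$z(v)=\big(1,\ x_v,\ \mathrm{Dec}\,\mathrm{Sk}_{s_r}(Q_r(v)-0)\big).$$

*The network.* After layer $j$, node $v$ stores $x_v$ and the sketches of $Q_1(v),\dots,Q_j(v)$, for all $S^r$ seeds. From the states of two neighbors $u$ and $v$, a constant-depth circuit computes $z_i(u\to v)$ and $z_i(v\to u)$ for $i=0,\dots,j$ in turn, using deletion. Layer $j+1$ at $v$ applies this same circuit to each neighbor, then pads, projects and sorts. It is therefore tail-symmetric on all real inputs. Layer $r$ also computes $z(v)$.

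*Correctness.* Call a seed good if $s_j$ is good for $Q_j(u)$ for all $j$ and $u$. The multisets $Q_j(u)$ depend only on the input and on $s_1,\dots,s_{j-1}$. By Lemma A.1, the fraction of seeds that are not good is at most $r\cdot n\cdot n^2K_r/S=1/3$. For a good seed, induction on $j$ shows that $z_j(u\to v)$ is a $j$-code of $U_j(\mathfrak G,u)$ without the branch through $v$. Hence $z(v)$ is an $r$-code of $U_r(\mathfrak G,v)$.

An $r$-code has one bit and one label for each node of the complete $(n-1)$-ary tree of depth $r$. Use the bit of each non-root node as the adjacency entry between it and its parent, and set all other entries to zero. For a good seed, the resulting graph is $U_r(\mathfrak G,v)$ together with isolated nodes. By locality, the circuit for $f$ on graphs of this size returns $f(\mathfrak G,v)$ at the root.

Layer $r$ runs this circuit once for every seed and outputs a median of the results. At least two thirds of them equal $f(\mathfrak G,v)$, so the median does too. All circuits have size $n^{O(1)}$ and constant depth.

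For the last claim, note that the construction adds only constantly many levels of max gates to the circuit for $f$. Each can be replaced by a tree of depth $O(\log n)$, using $\max(y,y')=y+\mathrm{ReLU}(y'-y)$. ∎

### A.2 Proofs of Section 3.3

**Proof of Lemma 3.10.** Let $\ell=\{e<e'\}$ be a link, let $X$ be cluster $j$ of $e$, and let $X'$ be cluster $j'$ of $e'$. The two blocks share no other link. So the only factors of $\mathrm{Res}(X,X')$ that vanish at $x^0$ are those pairing $(e,j,\ell,i)$ with $(e',j',\ell,i)$, for $i\in[2m]$. The product of the other factors has a nonzero constant term $\kappa_\ell$, which is independent of $j$, $j'$ and $a$.

After the substitution, the $i$th vanishing factor is
$$\zeta^j\tau_e\,\mathbf 1[i\in a_e(\ell)]-\zeta^{j'}\tau_{e'}\,\mathbf 1[i\notin a_{e'}(\ell)].$$
If $a_e(\ell)\ne a_{e'}(\ell)$, then some $i$ lies in $a_{e'}(\ell)\setminus a_e(\ell)$, and its factor is zero. Otherwise the product of these $2m$ factors is $(-1)^m(\zeta^j\tau_e)^m(\zeta^{j'}\tau_{e'})^m$.

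Now consider a triangle $\{e,e',e''\}$ on whose three links the sets agree. In each summand, cluster $j$ of block $e$ occurs in two resultants. It contributes $(\zeta^j\tau_e)^{2m}=(-1)^j\tau_e^{2m}$, and the sign $(-1)^j$ cancels against $\mathrm{sg}(X)$. The same holds for $e'$ and $e''$. The factor of this triangle is therefore $(\tau_e\tau_{e'}\tau_{e''})^{2m}$ times a polynomial with constant term $M^3(-1)^{3m}\prod_\ell\kappa_\ell\ne0$, where $\ell$ ranges over its three links.

Every block lies in two triangles. So $P_{q,m}$ becomes $\mathrm{Eq}(a)\prod_e\tau_e^M$ times a polynomial whose constant term $\kappa$ is nonzero and independent of $a$. All further terms vanish modulo the $\tau_e^{M+1}$. ∎

**Proof of Theorem 3.11.** Take $q=2$, so that $t=12$. Let $m=\Theta(\sqrt n)$ be maximal such that $T_{2,m}$ has at most $n$ nodes, and run the network on this tree. Let $V_e$ be the subtree at $p_e$, and let $x|_e$ be the labels on $V_e$. Put
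$$b^{(i)}=\Big(h^{(i)}(o),\ \sum_{u\in V}h^{(i)}(u)\Big)\in\mathbb R^{2D}.$$

The nodes of $V_e$ see the rest of the tree only through these vectors. For the moment, regard $b=(b^{(0)},\dots,b^{(L-1)})$ as $2DL$ independent variables near their values $b(x^0)$. Run the layers on $V_e$ alone, reading the state of the root and the global sum from $b$. For $0\le i\le L$, let $\Psi_{e,i}(x|_e,b)\in\mathbb R^{2D}$ consist of the state of $p_e$ and the sum of the states in $V_e$ after layer $i$. These functions have three properties.

- $\Psi_{e,i}$ is smooth and involves only $x|_e$ and $b^{(0)},\dots,b^{(i-1)}$.
- For fixed $b$, it is invariant under $\gamma_e$, which permutes $V_e$ and fixes $p_e$.
- In the actual computation, $b^{(i)}$ is a smooth function of $b^{(i-1)}$ and all $\Psi_{e,i-1}$ and $\Psi_{e,i}$. For $i=0$, it is a smooth function of $x_o$ and the $\Psi_{e,0}$.

Expand each coordinate of each $\Psi_{e,i}$ in powers of $b-b(x^0)$. Every coefficient $\psi$ is a smooth $\gamma_e$-invariant function of $x|_e$. By Lemma 3.9,
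$$\hat\psi=\psi(x^0)+\psi^*(a_e)\,\tau_e^M$$
for some function $\psi^*$ on $\Omega_e$. Let $A\subseteq\mathbb C^{\Omega_1}$ be the span of the $\psi^*$ that belong to block $1$ and to monomials of degree at most $t$. Then
$$\dim A\le2D(L+1)(2DL+1)^{t}\le(4DL)^{13}.$$

Let $\mathcal S$ be the set of all $g\in\mathcal R_\emptyset$ with the following property: whenever $\nu_1=M$ and $a_2,\dots,a_t$ are fixed, the function $g_\nu(\,\cdot\,,a_2,\dots,a_t)$ lies in $A$. This is a subalgebra, because $\tau_1^{2M}=0$ and coefficients with $\nu_1=0$ do not depend on $a_1$. It contains $\hat\psi$ for every block and every monomial of degree at most $t$.

We show by induction on $i$ that all coordinates of $\hat b^{(i)}$ lie in $\mathcal S$. In $\mathcal R_\emptyset$, every product of $t+1$ elements without constant term is zero. So when we insert the earlier $\hat b^{(j)}$ into the expansion of $\Psi_{e,i}$, only monomials of degree at most $t$ contribute, and the result lies in $\mathcal S$. Since $\hat x_o$ is constant, the third property and the chain rule complete the induction.

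The output at the root is a coordinate of $b^{(L)}$, so $\hat P_{2,m}\in\mathcal S$. For each $a^*\in\Omega_1$ we can choose $a_2,\dots,a_t$ such that $\mathrm{Eq}(\,\cdot\,,a_2,\dots,a_t)$ is the indicator function of $a^*$. By Lemma 3.10, $A$ contains all these indicator functions. Hence $(4DL)^{13}\ge w^4\ge2^{4m}$. ∎

### A.3 Proofs of Section 3.4

**Proof of Lemma 3.13(a).** Let $\mathrm{op}(\nu)$ and $\mathrm{fu}(\nu)$ be the sets of blocks that are open and full in $\nu$. For $J\subseteq[t]$, put $\Omega_J=\prod_{e\in J}\Omega_e$, and for $b\in\Omega_J$ put $y_b=\prod_{e\in J}y_{e,b_e}$. The *table* of $g\in\mathcal R$ consists of the polynomials
$$g[\nu,a]=\sum_{b\in\Omega_{\mathrm{fu}(\nu)}}g_\nu(a,b)\,y_b,\qquad\nu\in\{0,\dots,M\}^t,\quad a\in\Omega_{\mathrm{op}(\nu)}.$$
Tables are linear in $g$. If $g\in\mathcal R_Z$, then at most $(M+1)^tw^{4|Z|}$ entries are nonzero. By Lemma 3.10, the entry of $\hat P_{q,m}$ at $\nu=(M,\dots,M)$ is $\kappa\,\mathrm{TN}_{q,w}$. We build a circuit that computes the tables of all states of the network.

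*Confined elements.* Call $g$ *confined to $Z$* if it involves only variables $\tau_e$ with $e\in Z$. Its whole table then has at most $(M+1)^tw^{4|Z|}$ monomials. We compute it directly, with product-depth 1.

*Products.* For $g_0,\dots,g_k\in\mathcal R_Z$ we have
$$(g_0\cdots g_k)[\nu,a]=\sum_{\nu^0+\dots+\nu^k=\nu}\ \sum_{b\in\Omega_J}y_b\prod_{i=0}^kg_i\big[\nu^i,(a,b)|_{\mathrm{op}(\nu^i)}\big],\tag{1}$$
where $J=\mathrm{fu}(\nu)\setminus\bigcup_i\mathrm{fu}(\nu^i)$. To see this, note that a block $e$ that is full in some $\nu^i$ has exponent zero in all other parts. Only the coefficient of $g_i$ then depends on $a_e$, and the sum over $a_e$ moves inside that factor. Every block that is open in some $\nu^i$ lies in $\mathrm{op}(\nu)\cup J$, so the restrictions in (1) are defined.

Only decompositions with $\mathrm{op}(\nu^i)\subseteq Z$ for all $i$ contribute. For these, $\mathrm{op}(\nu)$ and $J$ are disjoint subsets of $Z$. The whole table of the product thus needs one new level of at most $(M+1)^{t(k+1)}w^{4|Z|}$ product gates, followed by sums.

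*Smooth functions.* Let $g=\Phi(g_1,\dots,g_k)$, where $\Phi$ is smooth and all $\hat g_i$ lie in $\mathcal R_Z$. Write $\hat g_i=\theta_i+\eta_i$, where $\theta_i$ collects the terms that involve only variables $\tau_e$ with $e\in Z$. The table of $\eta_i$ is a part of the table of $\hat g_i$.

Every term of $\eta_i$ is divisible by $\tau_e^M$ for some $e\notin Z$. Hence every product of $t+1$ of the $\eta_i$ is zero. Expanding the Taylor polynomial of $\Phi$ gives
$$\hat g=\sum_{\mu_1+\dots+\mu_k\le t}\Theta_\mu\,\eta_1^{\mu_1}\cdots\eta_k^{\mu_k}.$$
Each $\Theta_\mu$ is a polynomial in the $\theta_i$ and is therefore confined to $Z$. There are at most $(k+1)^t$ summands. By (1), we obtain the table of $\hat g$ from the tables of the $\hat g_i$ with
$$O\big((k+1)^t(M+1)^{t(t+1)}\,w^{4|Z|}\big)\tag{2}$$
new gates. If the given tables have product-depth at most $\Delta$, where $\Delta\ge1$, then the new one has product-depth at most $\Delta+1$.

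*The network.* Let $B_e$ be the set of proper descendants of $p_e$. For a tuple $\bar v$, let $Z(\bar v)$ be the set of blocks $e$ such that $\bar v$ meets $B_e$. Then $|Z(\bar v)|\le c$. By induction on the layers, every automorphism $\gamma$ of the tree satisfies
$$h^{(i)}(\bar v)(x\circ\gamma)=h^{(i)}(\gamma\bar v)(x).$$
For $e\notin Z(\bar v)$, the automorphism $\gamma_e$ fixes $\bar v$. By Lemma 3.9, the coordinates of $\hat h^{(i)}(\bar v)$ lie in $\mathcal R_{Z(\bar v)}$. The initial states are even confined to $Z(\bar v)$.

We check that, in every layer, the arguments of $\Phi$ at $\bar v$ lie in a common $\mathcal R_Z$ with $|Z|\le c+1$.

- In a layer (C), all arguments lie in $\mathcal R_{Z(\bar v)}$.
- In a layer (S), the sum over $u$ is invariant under every $\gamma_e$ with $e\notin Z(\bar v)$, so it lies in $\mathcal R_{Z(\bar v)}$. We obtain its table by adding the tables of the summands.
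- In a layer (N), the set $N(v_c)$ meets at most one $B_e$. We add this block, if there is one, to $Z(\bar v)$.

The tree has $n=O(m^2)$ nodes. Each layer computes $n^cD$ coordinates, each from $k\le(c^c+n)D$ arguments. By (2), the circuit has size at most $L(2mD)^Cw^{4c+4}$, where $C$ depends only on $c$ and $q$. A final multiplication by $1/\kappa$ gives $\mathrm{TN}_{q,w}$ with product-depth at most $L+2$. ∎

**Proof of Lemma 3.13(b).** The polynomial $\mathrm{TN}_{q,w}$ is a sum over all assignments of values from $W$ to the links. Each term is a product of one weight per block. A substitution may choose this weight as an arbitrary variable or constant for each combination of values on the four incident links. In particular, zero weights enforce any condition on these four values. All weights not specified below are 1.

For $\mathrm{IMM}_{w,q}$, identify $W$ with $[w]$ and take the first $q$ blocks of the path
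$$((0,0),2),\ ((0,0),1),\ ((1,0),2),\ ((1,0),1),\ \dots$$
Force every link that does not join two consecutive ones among these blocks to have value 1. Give the $k$th block the entry $(i,j)$ of the $k$th matrix as its weight. Here $i$ and $j$ are the values of its incoming and outgoing links on the path, and a missing link at either end counts as 1. The sum is then $\mathrm{IMM}_{w,q}$.

For $\mathrm{Cl}_{q,p}$ we use the usual grid encoding (cf. Marx, 2007). Fix injections of $[p]^2$ and of $[p]$ into $W$. For each $z\in\mathbb Z_q^2$, enforce the following.

- The three links of the inner triangle at $z$ carry one common pair $(u_z,u'_z)\in[p]^2$.
- The link between $(z,1)$ and $(z+(1,0),2)$ carries the value $u'_z=u'_{z+(1,0)}$.
- The link between $(z,1)$ and $(z+(0,1),3)$ carries the value $u_z=u_{z+(0,1)}$.
- The third link of the outer triangle has a fixed value.

Each of these conditions is a conjunction of conditions at single blocks. Write $z=(i,j)$ with $0\le i,j<q$. The remaining assignments correspond bijectively to the choices of $u_0,\dots,u_{q-1}$ and $u'_0,\dots,u'_{q-1}$ in $[p]$, through $(u_z,u'_z)=(u_i,u'_j)$. Give the block $(z,1)$ the weight $Y_{u_i,u'_j}$ if $i<j$, and the weight $\mathbf 1[u_i=u'_i]$ if $i=j$. The sum is then $\mathrm{Cl}_{q,p}$. ∎
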